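\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Succ}{\textnormal{\textsc{Succ}}}
\newcommand{\Fail}{\textnormal{\textsc{Fail}}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}
\newcommand{\Skew}{\textnormal{\textsc{Skew}}}
\newcommand{\Rev}{\Succ^{\leftarrow}}

\begin{document}

\title{Between the classical and the Quantum Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
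\maketitle

\vspace{-6ex}
\begin{abstract}
\noindent We show that a sequence of two-outcome projective measurements exceeds the classical union bound by at most three times its total Wigner--Yanase skew information.
If every measurement has interference visibility at most~$\tau$ in the initial state, the optimal dimension-free constant in the union bound is exactly $1+3\tau^2$.
For states of condition number at most~$\kappa$, it is $4-(1+o(1))(240\pi/\kappa)^{2/5}$ as $\kappa\to\infty$.
\end{abstract}

\section{Introduction}

Fix a mixed state $\rho\in\C^{d\times d}$ and projectors $A_1,\dots,A_m$, and put $\ol A_t=\Id-A_t$.
Apply the tests $(\ol A_t,A_t)$, in order, to a single copy of~$\rho$, regarding $A_t$ as a pass.
With $W=A_m\cdots A_1$, the quantities of interest are
\[
  \Succ=\tr(W\rho W^\dagger),\qquad \Fail=1-\Succ,\qquad
  \eps_t=1-\tr(\rho A_t^2),\qquad \Loss={\sum}_t\eps_t .
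\]
For classical events $\Fail\le\Loss$.
For quantum events Gao~\cite{Gao15}, improving on Sen~\cite{Sen12}, proved $\Fail\le4\Loss$.
Khabbazi Oskouei, Mancini, and Wilde~\cite{KMW19} obtained smaller coefficients for the first and last tests.
O'Donnell and Venkateswaran~\cite{OV21} gave a short proof that $\Fail\le 4\Loss/(1+\Loss)^2$ when $\Loss\le1$.
When the loss is small and spread evenly over many tests, both refinements still have leading constant~$4$, and an example in~\cite{OV21} shows that this is unavoidable.
(One gets the constant~$2$ by changing the experiment and drawing the tests at random with replacement~\cite{WB22}. Here the sequence is arbitrary and fixed.)

The example in~\cite{OV21} is a \emph{pure} state.
For the maximally mixed state, a dimension count gives $\Fail\le\Loss$, however badly the projectors fail to commute with one another.
So we ask: \emph{what property of the state is the factor~$4$ paying for, and how does the constant pass from~$1$ to~$4$?}

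Our answer uses the skew information of Wigner and Yanase~\cite{WY63}:
\[
  I(\rho,A)=\tfrac12\bigl\|\sqrt\rho A-A\sqrt\rho\bigr\|_2^2,\qquad\qquad
  \Skew={\sum}_t I(\rho,A_t).
\]
Like $\eps_t$, the number $I(\rho,A_t)$ depends only on the initial state and one test.

\begin{theorem}\label{thm:skew}
  $\Fail\le\Loss+3\,\Skew$. \hfill$(\spadesuit)$
\end{theorem}

For a projector $A$, writing $\sqrt\rho$ in $2\times2$ block form shows that
\begin{equation}\label{eq:split}
  \tr(\rho\ol A)=\bigl\|\ol A\sqrt\rho\,\ol A\bigr\|_2^2+I(\rho,A).
\end{equation}
Thus each $\eps_t$ has a ``classical'' part and a ``quantum'' part, in the spirit of Luo's splitting of the variance~\cite{Luo05}.
The bound $(\spadesuit)$ charges the first part once and the second part four times.
It implies Gao's theorem, and it is the classical union bound whenever every $A_t$ commutes with~$\rho$.

We derive it from an inequality that also involves $\Rev=\tr(W^\dagger\rho W)$, the probability of passing the same tests in the \emph{reverse} order.

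\begin{theorem}\label{thm:main}
  $1\le\sqrt{\Succ}\sqrt{\Rev}+\sqrt{\Fail}\sqrt{\Loss+3\,\Skew}$.
\end{theorem}

Indeed, as $\Succ+\Fail=1$, Cauchy--Schwarz turns this into $1\le\Rev+\Loss+3\,\Skew$.
Neither $\Loss$ nor $\Skew$ depends on the order, so applying the last inequality to the reversed sequence gives~$(\spadesuit)$.

The bound $(\spadesuit)$ is sharp throughout the range between the classical and pure cases.
Define the \emph{visibility} of a projector $A$ in $\rho$ to be the least $\tau\in[0,1]$ such that
\[
  |\ip{u}{\rho v}|\le\tau\sqrt{\ip{u}{\rho u}\ip{v}{\rho v}}
  \qquad\text{for all } u\in\operatorname{range}A,\ v\in\operatorname{range}\ol A .
\]
This is the largest fringe contrast obtainable by interfering a passing vector with a failing one.

\begin{theorem}\label{thm:vis}
  If every projector $A_t$ has visibility at most $\tau$ in $\rho$, then $\Fail\le(1+3\tau^2)\Loss$.
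  For each $\tau\in[0,1]$, no smaller constant is valid for all $d$ and~$m$.
\end{theorem}

As an application, local tests on a Gibbs state of a bounded-degree Hamiltonian at small inverse temperature~$\beta$ obey the union bound with constant $1+O(\beta^2)$, uniformly in the system size (Corollary~\ref{cor:gibbs}).

Finally, suppose we know the spectrum of $\rho$ but nothing about the tests.
Let $C(\kappa)$ be the least constant such that $\Fail\le C(\kappa)\Loss$ for all $d$ and $m$, all projectors, and all states with condition number $\lambda_{\max}(\rho)/\lambda_{\min}(\rho)\le\kappa$.

\begin{theorem}\label{thm:cond}
  \begin{enumerate}
    \item[\textnormal{(a)}] For all $\kappa\ge1$, \ $C(\kappa)\le1+3\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^2<4$.
    \item[\textnormal{(b)}] As $\kappa\to1$, \ $C(\kappa)=1+\frac18(\kappa-1)^2+O((\kappa-1)^3)$.
    \item[\textnormal{(c)}] As $\kappa\to\infty$, \ $C(\kappa)=4-(1+o(1))\,(240\pi/\kappa)^{2/5}$.
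  \end{enumerate}
\end{theorem}

Part~(a) follows quickly from $(\spadesuit)$, but for large $\kappa$ it saves only about $12\kappa^{-1/2}$.
The true exponent $2/5$ needs a different argument.
We do not determine $C(\kappa)$ exactly at intermediate~$\kappa$.

\subsection{Notation}

\begin{notation}
  We write $\|X\|_1$ and $\|X\|_2$ for the trace and Hilbert--Schmidt norms, and $\|\cdot\|$ for the Euclidean and operator norms.
  For $X$ a Hermitian matrix or a real number, $X_+$ and $X_-$ are its positive and negative parts, so $X=X_+-X_-$.
  The all-ones vector is~$\mathbf 1$.
  An integral $\int$ without limits is the average over $\zeta$ in the unit circle.
\end{notation}

\begin{remark}
  Theorems~\ref{thm:skew} and~\ref{thm:main} hold for any measurement matrices $0\le A_t\le\Id$, and we prove them in that generality.
  This is why the definition of $\eps_t$ contains~$A_t^2$.
  Theorems~\ref{thm:vis} and~\ref{thm:cond} concern projectors.
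\end{remark}

\section{Proof}

\begin{lemma}\label{lem:step}
  Let $\rho$ be a state, let $X$ be Hermitian, and let $0\le A\le\Id$. Then
  \[
    \tr\bigl(\sqrt\rho\,(X-AXA)\bigr)\le
    \sqrt{\tr\bigl(X^2(\Id-A^2)\bigr)}\ \sqrt{\tr\bigl(\rho(\Id-A^2)\bigr)+3I(\rho,A)} .
  \]
\end{lemma}

\begin{proof}
  Put $S=\sqrt\rho$ and work in an eigenbasis of $A$, with eigenvalues $a_j\in[0,1]$. Let
  \[
    \mu_{jk}=1-\tfrac12(a_j^2+a_k^2),\qquad \nu_{jk}=\tfrac12(a_j-a_k)^2 .
  \]
  Then $\nu_{jk}\le\mu_{jk}$, because $a_j^2-a_ja_k+a_k^2\le\max(a_j,a_k)^2\le1$. Consequently
  \[
    1-a_ja_k=\mu_{jk}+\nu_{jk}\le\sqrt{\mu_{jk}}\sqrt{\mu_{jk}+3\nu_{jk}} .
  \]
  The left side of the lemma is $\sum_{j,k}(1-a_ja_k)X_{jk}S_{kj}$. By Cauchy--Schwarz it is at most
  \[
    \Bigl(\sum_{j,k}\mu_{jk}|X_{jk}|^2\Bigr)^{1/2}
    \Bigl(\sum_{j,k}\mu_{jk}|S_{jk}|^2+3\sum_{j,k}\nu_{jk}|S_{jk}|^2\Bigr)^{1/2}.
  \]
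  The three sums equal $\tr(X^2(\Id-A^2))$, \ $\tr(\rho(\Id-A^2))$, and $I(\rho,A)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For $0\le t\le m$ let
  \[
    W_t=A_t\cdots A_1,\qquad X_t=W_t\sqrt\rho\,W_t^\dagger,\qquad g_t=\tr(\sqrt\rho\,X_t).
  \]
  The probability that the first failure occurs at test $t$ is $q_t=\tr\bigl(W_{t-1}\rho W_{t-1}^\dagger(\Id-A_t^2)\bigr)$.
  Since $W_{t-1}^\dagger W_{t-1}\le\Id$, we have $X_{t-1}^2\le W_{t-1}\rho W_{t-1}^\dagger$.
  So Lemma~\ref{lem:step}, with $X=X_{t-1}$ and $A=A_t$, gives
  \[
    g_{t-1}-g_t\le\sqrt{q_t}\sqrt{\eps_t+3I(\rho,A_t)} .
  \]
  Add these up and apply Cauchy--Schwarz. As $g_0=1$ and $\sum_tq_t=\Fail$, the result is
  \[
    1-g_m\le\sqrt{\Fail}\sqrt{\Loss+3\,\Skew}.
  \]
  Finally, $g_m=\tr\bigl((\sqrt\rho\,W)^\dagger\,W\sqrt\rho\bigr)\le\|\sqrt\rho\,W\|_2\|W\sqrt\rho\|_2=\sqrt{\Rev}\sqrt{\Succ}$.
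\end{proof}

The inequality in Theorem~\ref{thm:vis} now follows from $(\spadesuit)$ and the next lemma.

\begin{lemma}\label{lem:vis}
  If the projector $A$ has visibility at most $\tau\le1$ in $\rho$, then $I(\rho,A)\le\tau^2\tr(\rho\ol A)$.
\end{lemma}

\begin{proof}
  Given a vector $x$, put $a=\|\sqrt\rho Ax\|$ and $b=\|\sqrt\rho\,\ol Ax\|$.
  Then $\ip{x}{\rho x}\ge a^2-2\tau ab+b^2\ge(1-\tau^2)b^2$.
  In other words, $\rho\ge(1-\tau^2)\ol A\rho\ol A$.
  The square root is operator monotone, so taking square roots and compressing by $\ol A$ gives
  \[
    \ol A\sqrt\rho\,\ol A\ge\sqrt{1-\tau^2}\,(\ol A\rho\ol A)^{1/2}\ge0 .
  \]
  Hence $\|\ol A\sqrt\rho\,\ol A\|_2^2\ge(1-\tau^2)\tr(\rho\ol A)$, and~\eqref{eq:split} finishes the proof.
\end{proof}

\section{Tightness}

Visibility, condition number, and the ratio $\Fail/\Loss$ are all insensitive to the normalization of~$\rho$.
In this section we therefore allow any $\rho\ge0$, and write
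\[
  \Fail=\tr(\rho B),\quad B=\Id-W^\dagger W,\qquad\qquad
  \Loss=\tr(\rho L),\quad L={\sum}_t\ol A_t .
\]

\subsection{Rank-one tests and Gram matrices}\label{sec:gram}

If $\ol A=\sum_iu_iu_i^\dagger$ with the $u_i$ orthonormal, then $A=\prod_i(\Id-u_iu_i^\dagger)$.
Splitting a test in this way changes neither $B$ nor~$L$.
So for Theorem~\ref{thm:cond} we may assume $\ol A_t=u_tu_t^\dagger$ with $u_t$ a unit vector.
All our examples will also have this form.

\begin{notation}
  Let $V$ be the $d\times m$ matrix with columns $u_t$, and let $G=V^\dagger V$.
  Let $Z$ be the lower triangle of $G$, including its diagonal of ones, so that $G=Z+Z^\dagger-\Id$.
  Put $T=Z^{-1}$ and $N=\Id-T$. The matrix $N$ is strictly lower triangular.
\end{notation}

The following identities are familiar from the theory of the Kaczmarz algorithm; see~\cite{KM01,HS05}.

\begin{fact}\label{fact:gram}
  We have $L=VV^\dagger$ and $B=VT^\dagger TV^\dagger$, and
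  \[
    \Id-N^\dagger N=T^\dagger GT,\qquad \Id-NN^\dagger=TGT^\dagger .
  \]
  In particular $\|N\|\le1$, \ $\tr L=m$, and $\tr B=m-\|N\|_2^2$.
  Conversely, every strictly lower triangular $N$ with $\|N\|\le1$ arises from some unit vectors in $\C^m$.
\end{fact}

\begin{proof}
  For a vector $\psi$ let $a_t=\ip{u_t}{W_{t-1}\psi}$.
  Then $W_t\psi=\psi-\sum_{s\le t}a_su_s$, which gives $Za=V^\dagger\psi$.
  Also $\ip{\psi}{B\psi}=\sum_t|a_t|^2=\|TV^\dagger\psi\|^2$.
  The displayed identities follow by expanding $G=Z+Z^\dagger-\Id$.
  For the converse, define $T$, $Z$, $G$ from $N$ by the same formulas.
  Then $G$ has unit diagonal and lower triangle~$Z$.
  It is a Gram matrix because $G=Z^\dagger(\Id-N^\dagger N)Z\ge0$.
\end{proof}

\subsection{The constant $1+3\tau^2$}

We complete the proof of Theorem~\ref{thm:vis}.
The case $\tau=0$ is settled by one classical test, so let $\tau>0$.
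A direct sum of a classical example and a pure example will not do, since it has visibility~$1$.
We need tests that are nearly tight for both kinds of state at once.

Let $1\le n<m$, let $R$ be the $m\times m$ lower shift matrix, and take
\[
  N=-\tfrac1n(R+R^2+\cdots+R^n).
\]
By Fact~\ref{fact:gram}, this $N$ comes from unit vectors $v_1,\dots,v_m\in\C^m$.
Let $G$ and $T$ be their matrices.
Each row of $N$ has squared norm at most $1/n$, and $(T\mathbf 1)_t=2$ for $t>n$. Therefore
\begin{equation}\label{eq:both}
  \tr(TGT^\dagger)\ge m(1-1/n),\qquad \|T\mathbf 1\|^2\ge4(m-n).
\end{equation}
Fix $s>0$ with $1/(1+s)<\tau^2$. For small $\delta>0$, work in $\C\oplus\C^m$ with
\[
  \rho=\delta^{-2}\oplus s\,\Id,\qquad u_t=\bigl(\delta,\sqrt{1-\delta^2}\,v_t\bigr).
\]

First we compute the visibility $\tau_t$ of test $t$.
As $x$ ranges over $u_t^\perp$, the vector $\sqrt\rho\,x$ ranges over the hyperplane normal to $\rho^{-1/2}u_t$.
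By definition, $\tau_t$ is the cosine of the angle between this hyperplane and $\sqrt\rho\,u_t$. Thus
\[
  \frac1{1-\tau_t^2}=\ip{u_t}{\rho u_t}\ip{u_t}{\rho^{-1}u_t}
  =\bigl(1+s(1-\delta^2)\bigr)\Bigl(\delta^4+\frac{1-\delta^2}{s}\Bigr).
\]
As $\delta\to0$ we get $\tau_t^2\to1/(1+s)$, so all visibilities are eventually below~$\tau$.

Next, let $V_\delta$ and $T_\delta$ be the matrices of the $u_t$.
As $\delta\to0$ we have $T_\delta\to T$ and $V_\delta^\dagger\rho V_\delta\to\mathbf 1\mathbf 1^\dagger+sG$.
So Fact~\ref{fact:gram} and~\eqref{eq:both} give
\[
  \frac{\Fail}{\Loss}\ \longrightarrow\
  \frac{\|T\mathbf 1\|^2+s\tr(TGT^\dagger)}{(1+s)m}
  \ \ge\ \frac{4(1-n/m)+s(1-1/n)}{1+s}.
\]
Taking $m=n^2\to\infty$, the right side tends to $1+3/(1+s)$.
Since $1/(1+s)$ can be arbitrarily close to $\tau^2$, Theorem~\ref{thm:vis} is proved. \qed

\subsection{Well-conditioned states}

For the upper bounds in Theorem~\ref{thm:cond} we scale $\rho$ so that $\Id\le\rho\le\kappa\,\Id$.
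Then for any constant~$c$,
\begin{equation}\label{eq:reduce}
  \Fail-c\,\Loss\ \le\ \tr B-cm+(\kappa-1)\tr(B-cL)_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cond}(a)]
  Let $y=\ip{u_t}{\sqrt\rho\,u_t}$. From $(\sqrt\rho-\Id)(\sqrt\kappa\,\Id-\sqrt\rho)\ge0$ we obtain Kantorovich's inequality
  \[
    \ip{u_t}{\rho u_t}\le(1+\sqrt\kappa)y-\sqrt\kappa\le\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\,y^2 .
  \]
  By~\eqref{eq:split}, this says $I(\rho,A_t)\le\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^2\tr(\rho\ol A_t)$. Now use $(\spadesuit)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}(b)]
  By Fact~\ref{fact:gram}, $U=VT^\dagger$ is a contraction and $B-L=U(\Id-Z^\dagger Z)U^\dagger$.
  The positive matrices $Z^\dagger Z$ and $TT^\dagger$ are mutually inverse, so their sum is at least $2\,\Id$. Hence
  \[
    \Id-Z^\dagger Z\ \le\ TT^\dagger-\Id\ \le\ NN^\dagger+(N+N^\dagger)_- .
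  \]
  The matrix $N+N^\dagger$ has trace zero and Hilbert--Schmidt norm $\sqrt2\|N\|_2$. It follows that
  \[
    \tr(B-L)_+\le\|N\|_2^2+\tfrac12\|N+N^\dagger\|_1\le\|N\|_2^2+\sqrt{m/2}\,\|N\|_2 .
  \]
  For $\kappa<2$, inequality~\eqref{eq:reduce} with $c=1$ now gives
  \[
    \Fail-\Loss\le-(2-\kappa)\|N\|_2^2+(\kappa-1)\sqrt{m/2}\,\|N\|_2\le\frac{(\kappa-1)^2}{8(2-\kappa)}\,m .
  \]
  As $m\le\Loss$, this proves the upper bound.

  For the lower bound put $x=\frac{\kappa-1}{\kappa+1}$.
  The matrix $\rho=\bigl(\begin{smallmatrix}1&-x\\-x&1\end{smallmatrix}\bigr)$ has condition number~$\kappa$.
  With $u_1=(1,0)$ and $u_2=(x,\sqrt{1-x^2})$,
  \[
    \frac{\Fail}{\Loss}=\frac{2-x^2}{2-2x^2\sqrt{1-x^2}}=1+\tfrac12x^2+O(x^4)
    =1+\tfrac18(\kappa-1)^2+O((\kappa-1)^3).\qedhere
  \]
\end{proof}

\subsection{Ill-conditioned states: the upper bound}\label{sec:upper}

Gao's theorem says $B\le4L$.
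The next lemma says that $m$ rank-one tests cannot come close to equality on many orthogonal states simultaneously.

\begin{lemma}\label{lem:trace}
  Let $0<\lambda\le1$ and $c=4-\lambda$. For any $m$ rank-one tests,
  \[
    \tr(B-cL)_+\le\frac{\lambda^{5/2}}{60\pi}\Bigl(m-\tfrac14\tr B+O(\lambda^{1/4})\,m\Bigr),
  \]
  where the implied constant is absolute.
\end{lemma}

\begin{proof}
  Let $D=(\Id-N^\dagger N)^{1/2}$, so that $0\le D\le\Id$ and $\tr D^2=\tr B$.

  \emph{Step 1: one state at a time.}
  Consider the span of the eigenvectors of $B-cL$ with positive eigenvalue.
  Choose an orthonormal basis $\psi_1,\dots,\psi_r$ of it that diagonalizes the compression of~$L$.
  The numbers $\gamma_j=\ip{\psi_j}{(B-cL)\psi_j}$ are positive and sum to $\tr(B-cL)_+$.
  The vectors $V^\dagger\psi_j$ are orthogonal, and they are nonzero because $\gamma_j>0$.
  So $V^\dagger\psi_j=\sqrt{\ell_j}\,e_j$, with $\ell_j>0$ and $e_1,\dots,e_r$ orthonormal in $\C^m$. Put
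  \[
    s_j=\|(\Id+N)e_j\|,\qquad \Delta_j=\|De_j\|^2=1-\|Ne_j\|^2 .
  \]
  The parallelogram law gives $\|Te_j\|^2=4-s_j^2-2\Delta_j$. Therefore
  \begin{equation}\label{eq:gamma}
    \gamma_j=\ell_j(\|Te_j\|^2-c)=\ell_j(\lambda-s_j^2-2\Delta_j),
    \qquad\text{and in particular}\quad s_j^2+2\Delta_j<\lambda .
  \end{equation}
  Next, $2\operatorname{Re}\ip{e_j}{Te_j}=\|Te_j\|^2+\Delta_j>c$. By Fact~\ref{fact:gram},
  \[
    \Delta_j=\|VTe_j\|^2\ge|\ip{\psi_j}{VTe_j}|^2=\ell_j|\ip{e_j}{Te_j}|^2\ge\ell_jc^2/4 .
  \]
  Substituting for $\ell_j$ in~\eqref{eq:gamma} and maximizing over $\Delta_j$ gives
  \begin{equation}\label{eq:single}
    \gamma_j\le\frac{(\lambda-s_j^2)^2}{2c^2}.
  \end{equation}

  \emph{Step 2: densities on the circle.}
  For $|\zeta|=1$ let $Y(\zeta)=D(\Id-\zeta N)^{-1}$ and $K(\zeta)=Y(\zeta)^\dagger Y(\zeta)$. Then
  \[
    K(\zeta)=(\Id-\zeta N)^{-1}+(\Id-\bar\zeta N^\dagger)^{-1}-\Id
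    =\Id+\sum_{k=1}^{m-1}\bigl(\zeta^kN^k+\bar\zeta^k(N^\dagger)^k\bigr).
  \]
  (To check the first equality, multiply by $\Id-\bar\zeta N^\dagger$ on the left and by $\Id-\zeta N$ on the right.)
  Hence $\int K=\Id$, \ $\int\bar\zeta K=N$, and $\tr K(\zeta)=m$ for every~$\zeta$.
  In particular, each $p_j(\zeta)=\|Y(\zeta)e_j\|^2$ is a probability density, and $\sum_jp_j\le m$ pointwise. Moreover,
  \[
    \int|1+\zeta|^2p_j=2+2\operatorname{Re}\ip{e_j}{Ne_j}=s_j^2+\Delta_j<\lambda .
  \]
  By Markov's inequality, each $p_j$ gives mass at least $\frac12$ to the arc $|1+\zeta|^2\le2\lambda$.
  This arc has measure $O(\sqrt\lambda)$, so
  \begin{equation}\label{eq:rank}
    r=O(\sqrt\lambda)\,m .
  \end{equation}

  We also need to improve the pointwise bound.
  Since $D=Y(\zeta)(\Id-\zeta N)$ and $\|\Id-\zeta N\|\le2$, the $k$th largest eigenvalue of $K(\zeta)$ is at least a quarter of the $k$th largest eigenvalue of~$D^2$.
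  So the $m-r$ smallest eigenvalues of $K(\zeta)$ sum to at least $\frac14(\tr B-r)$.
  As $\sum_jp_j(\zeta)$ is at most the sum of the $r$ largest,
  \begin{equation}\label{eq:pack}
    {\sum}_jp_j(\zeta)\le m-\tfrac14\tr B+\tfrac14r .
  \end{equation}

  \emph{Step 3: small $s_j$ forces $p_j$ to concentrate.}
  We use the identity
  \[
    (1+\zeta)Y(\zeta)e_j=De_j+\zeta\,Y(\zeta)(\Id+N)e_j .
  \]
  Multiply it by $\chi(\zeta)=\min\{1,\sqrt\lambda/|1+\zeta|\}$, which satisfies $\int\chi^2=O(\sqrt\lambda)$, and take $L^2$ norms.
  Because $\chi\le1$ and $\int K=\Id$, the triangle inequality gives
  \[
    \Bigl(\int\min\{\lambda,|1+\zeta|^2\}\,p_j\Bigr)^{1/2}
    \le O(\lambda^{1/4})\sqrt{\Delta_j}+s_j\le s_j+O(\lambda^{3/4}).
  \]
  Let $h(\zeta)=(\lambda-|1+\zeta|^2)_+$.
  Squaring the above and using $s_j^2<\lambda$, we get $0<\lambda-s_j^2\le\int hp_j+O(\lambda^{5/4})$.
  Square again, and use $h\le\lambda$ and Jensen's inequality:
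  \[
    (\lambda-s_j^2)^2\le\int h^2p_j+O(\lambda^{9/4}).
  \]
  Summing over $j$ and applying \eqref{eq:single} and~\eqref{eq:pack},
  \[
    \tr(B-cL)_+\le\frac1{2c^2}\Bigl(m-\tfrac14\tr B+\tfrac14r\Bigr)\int h^2+O(r\lambda^{9/4}).
  \]
  Finally, the substitution $\zeta=-e^{i\phi}$ shows that
  \[
    \int h^2=\frac{1+O(\lambda)}{2\pi}\int_{-\sqrt\lambda}^{\sqrt\lambda}(\lambda-\phi^2)^2\,d\phi
    =(1+O(\lambda))\frac{8\lambda^{5/2}}{15\pi}.
  \]
  The lemma follows from this, \eqref{eq:rank}, and $2c^2=32+O(\lambda)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cond}(c)]
  Fix $0<b<4$, and put $\lambda=(60\pi b/\kappa)^{2/5}$ and $c=4-\lambda$.
  By \eqref{eq:reduce} and Lemma~\ref{lem:trace}, as $\kappa\to\infty$,
  \[
    \Fail-c\,\Loss\le\tr B-4m+b\bigl(m-\tfrac14\tr B\bigr)+o(1)\,m
    =-(4-b)\bigl(m-\tfrac14\tr B\bigr)+o(1)\,m ,
  \]
  uniformly in the state and the tests.
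  Since $\tr B\le m$, the right side is negative for large~$\kappa$.
  Thus $C(\kappa)\le4-(60\pi b/\kappa)^{2/5}$ for large $\kappa$, and $b$ may be taken arbitrarily close to~$4$.
\end{proof}

\subsection{Ill-conditioned states: a matching example}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cond}(c)]
  This time fix $b>4$. Again put $\lambda=(60\pi b/\kappa)^{2/5}$ and $c=4-\lambda$, with $\kappa$ large.
  Writing $\zeta=-e^{i\phi}$ with $|\phi|\le\pi$, define
  \[
    f(\zeta)=\tfrac1{16}(\lambda-\phi^2)_+,\qquad f_k=\int\bar\zeta^kf .
  \]
  We have $|f_k|\le f_0=O(\lambda^{3/2})$.
  Since $df/d\phi$ has total variation $O(\sqrt\lambda)$, we also have $|f_k|=O(\sqrt\lambda/k^2)$.
  Together these give $\sum_k|f_k|=O(\lambda)$.

  Because $f\ge0$, the $m\times m$ matrix $\Xi=(f_{t-s})_{t,s}$ is the Gram matrix of some $\xi_1,\dots,\xi_m\in\C^m$.
  In $\C\oplus\C^m$ take
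  \[
    \rho=1\oplus\kappa\,\Id,\qquad u_t=\bigl(\sqrt{1-f_0},\ \xi_t\bigr).
  \]
  Then $V^\dagger\rho V=(1-f_0)\mathbf 1\mathbf 1^\dagger+\kappa\Xi$. By Fact~\ref{fact:gram},
  \[
    \Loss\le m(1+\kappa f_0),\qquad \Fail\ge\kappa\tr(T\Xi T^\dagger).
  \]
  Here $Z$ is the lower triangular Toeplitz matrix of the power series
  \[
    z(\zeta)=\frac{1-f_0}{1-\zeta}+\sum_{k\ge0}f_k\zeta^k .
  \]
  In the open unit disc the first term has real part at least $\frac12(1-f_0)$.
  The second has real part at least $\frac12f_0$, as on the circle its real part is $\frac12(f_0+f)$.
  So $1/z=\sum_{k\ge0}w_k\zeta^k$ is a bounded analytic function, and $T$ is its lower triangular Toeplitz matrix.
  The partial sums of $1/z$ converge in $L^2$ on the circle, whence
  \[
    (T\Xi T^\dagger)_{tt}=\int f\,\Bigl|\sum_{k<t}w_k\zeta^k\Bigr|^2\ \longrightarrow\ \int f|z|^{-2}
    \qquad(t\to\infty).
  \]
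  Letting $m\to\infty$ with $\kappa$ fixed, we obtain
  \begin{equation}\label{eq:liminf}
    \liminf_{m\to\infty}\frac{\Fail-c\,\Loss}{m}\ \ge\ \kappa\int f\,(|z|^{-2}-c)\ -\ c .
  \end{equation}
  On the support of $f$ we have $2z=1+f-i\bigl(\tan(\phi/2)+O(\lambda)\bigr)$, with a real error term. There,
  \[
    |z|^{-2}-c=\bigl(4-8f-\phi^2\bigr)-(4-\lambda)+O(\lambda^{3/2})=8f+O(\lambda^{3/2}).
  \]
  So the integral in~\eqref{eq:liminf} equals $8\int f^2+O(\lambda^3)=\lambda^{5/2}/(60\pi)+O(\lambda^3)$.
  The right side of~\eqref{eq:liminf} therefore tends to $b-4>0$ as $\kappa\to\infty$.
  Hence $C(\kappa)>4-(60\pi b/\kappa)^{2/5}$ for all large~$\kappa$, and $b$ may be taken arbitrarily close to~$4$.
\end{proof}

\section{Additional commentary}

\subsection{Local tests on thermal states}

The condition number of a many-body state is usually exponential in the system size.
Visibility can be small regardless, because each test may be compared with its own reference state.

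\begin{fact}\label{fact:compare}
  If $\sigma\ge0$ commutes with the projector $A$ and $\sigma\le\rho\le\kappa\sigma$, then $A$ has visibility at most $\frac{\kappa-1}{\kappa+1}$ in~$\rho$.
\end{fact}

\begin{proof}
  Take $u\in\operatorname{range}A$ and $v\in\operatorname{range}\ol A$, scaled so that $\ip{u}{\rho u}=\ip{v}{\rho v}=1$ and $x=\ip{u}{\rho v}\ge0$.
  The quadratic form of $\sigma$ takes the same value at $u+v$ and $u-v$.
  Hence $2+2x\le\kappa(2-2x)$.
\end{proof}

\begin{corollary}\label{cor:gibbs}
  Let $H$ be a Hamiltonian on finitely many qudits whose terms have norm at most~$1$.
  Suppose the support of each term meets the supports of at most $k$ terms (itself included), and the support of each projector $A_t$ meets the supports of at most $J$ terms.
  If $\rho\propto e^{-\beta H}$ with $0\le\beta<1/k$, then
  \[
    \Fail\le\Bigl(1+3\tanh^2\frac{\beta J}{1-\beta k}\Bigr)\Loss .
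  \]
\end{corollary}

\begin{proof}
  We use a standard estimate on Araki's expansionals~\cite{Ara69}.
  Fix $t$ and write $H=H_0+H_1$, where $H_1$ collects the terms meeting the support of~$A_t$.
  The $n$-fold commutator of $H_0$ with a single term has norm at most $(2k)^nn!$.
  So $H_1(s)=e^{-sH_0}H_1e^{sH_0}$ has norm at most $J/(1-\beta k)$ for $0\le s\le\beta/2$.
  The matrix $M(s)=e^{-sH}e^{sH_0}$ satisfies $M'=-MH_1(s)$ and $(M^{-1})'=H_1(s)M^{-1}$.
  By Gr\"onwall's inequality, $M(\beta/2)$ and its inverse have norm at most $e^{x/2}$, where $x=\beta J/(1-\beta k)$.
  This means
  \[
    e^{-x}e^{-\beta H_0}\le e^{-\beta H}\le e^{x}e^{-\beta H_0}.
  \]
  Since $H_0$ commutes with $A_t$, Fact~\ref{fact:compare} bounds the visibility by $\tanh x$. Apply Theorem~\ref{thm:vis}.
\end{proof}

\subsection{Intuition: the exponent $2/5$ on one qubit}

The exponent can be seen by tapering the alternating example of~\cite{OV21}.
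Let $|0\rangle$ and $|1\rangle$ be eigenvectors of $\rho$ with eigenvalues $\kappa$ and~$1$.
For $1\le t\le n$ take
\[
  u_t=\sin\alpha_t\,|0\rangle+\cos\alpha_t\,|1\rangle,\qquad \alpha_t=(-1)^t\delta\sin(\pi t/n),
\]
and set $\alpha_0=0$ and $a=\sum_t\alpha_t^2=n\delta^2/2$.
Then $\sum_t(\alpha_t-\alpha_{t-1})^2=4\cos^2(\frac{\pi}{2n})\,a$.
So the input $|0\rangle$ fails with probability
\[
  1-{\prod}_t\cos^2(\alpha_t-\alpha_{t-1})\ge\bigl(4-O(n^{-2}+n\delta^2)\bigr)a .
\]
Since $\Loss\le\kappa a+n$, we get
\[
  \frac{\Fail}{\Loss}\ge4-O\Bigl(\frac1{n^2}+n\delta^2+\frac1{\kappa\delta^2}\Bigr).
\]
The three errors come from the finite length of the sequence, the depletion of the surviving state, and the loss charged to~$|1\rangle$.
They balance at $n\approx\kappa^{1/5}$ and $\delta^2=\kappa^{-3/5}$.
This construction uses only the two extreme eigenvectors.
Together with Theorem~\ref{thm:cond}(c), it shows that the best constant for \emph{each individual} state of large condition number $\kappa$ is $4-\Theta(\kappa^{-2/5})$.
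The example in Section~\ref{sec:lower} reaches the optimal coefficient by running many such oscillations at once, at slightly different frequencies, all sharing one light direction.

\subsection{Relation to earlier proofs}

The shape of Theorem~\ref{thm:main}, and the plan of telescoping a one-step inequality and then applying Cauchy--Schwarz, are taken from~\cite{OV21}.
That paper telescopes $\|\sqrt\rho\,W_t\sqrt\rho\|_1$ and arrives at
\[
  1\le\sqrt{\Succ}\sqrt{\mathrm F(\rho,\rho_m)}+\sqrt{\Fail}\sqrt{\Loss},
\]
where $\mathrm F(\rho,\rho_m)$ is the fidelity of $\rho$ with the state conditioned on success.
We telescope $\tr(\sqrt\rho\,W_t\sqrt\rho\,W_t^\dagger)$ instead, which replaces the fidelity by the success probability of the reversed experiment.
The Cauchy--Schwarz step that yields Gentle Sequential Measurement in~\cite{OV21} then yields a union bound.
For pure states $I(\rho,A_t)=\eps_t(1-\eps_t)$, and the refinements of~\cite{KMW19,OV21} can be better than $(\spadesuit)$.
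Our improvement of the leading constant is specific to mixed states, as it must be.

In Section~\ref{sec:upper}, $K(\zeta)$ is the operator Poisson kernel of dilation theory~\cite{SF70}.
Bounding a sum over orthonormal vectors through a pointwise bound on their total spectral density is the method of Li and Yau~\cite{LY83}.
Stationary sequences of rank-one projections, as in Section~\ref{sec:lower}, were analyzed through power series by Kwapie\'n and Mycielski~\cite{KM01}.

\end{document}
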